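# Distributed Zeroth Order Optimization With a Few Rough Nodes: The Minimax Rate and a Collective Probing Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ nodes on a randomly varying network that minimize a sum of smooth, strongly convex costs on $\mathbb R^d$ from $T$ noisy function values each. The $T^{-1/2}$ mean square error of the distributed Kiefer-Wolfowitz method is caused by finite difference bias, which existing analyses charge to every node. We ask what accuracy is possible when at most $s$ nodes are responsible for it: the others have Lipschitz Hessians, and no node knows its own type. For bounded condition number and large $T$, we show that the minimax mean square error is of order
$$\frac{s^{3/2}}{N^2}\sqrt{\frac{d\,\big(d+\min\{s,\sqrt N,Nd/s\}\big)}{T}},$$
up to a factor $\log^2N$. The method that attains this rate lets each node test its own cost along a direction computed by the whole network. We prove that methods using only central differences along coordinate or isotropic random directions can be worse by a power of $N$, however they choose their spacings.

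## 1. Introduction

Sahu, Jakovetic, Bajovic and Kar [1] introduced a distributed version of the Kiefer-Wolfowitz method [3] for networks that are connected only on average. When all local Hessians lie between $\mu I$ and $LI$, they obtain a mean square error (MSE) of order $T^{-1/2}$. All nodes use the same finite difference spacing, and each is charged a gradient bias proportional to $L-\mu$ times that spacing. When all local Hessians are Lipschitz, a longer spacing can be used and the rate improves to $T^{-2/3}$ [2].

In this paper, we study the situation between these two. Most nodes are *regular*, meaning that their Hessians are Lipschitz, as with least squares or logistic losses. At most $s$ nodes are *rough*: their curvature may change abruptly, for instance where a sensor saturates. A regular node should use a long spacing, which makes its noise negligible, while a rough node needs a short one. But a node sees its cost only through noisy values and does not know its type. Moreover, biases too small for any one node to notice can add up to a large error for the network.

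Our contributions are threefold. First, we determine the minimax MSE jointly in $N$, $d$ and $s$, up to a logarithmic factor. It has four regimes. Not knowing the rough nodes multiplies the MSE by at most $(1+\sqrt N/d)^{1/2}$, up to logarithms, so this ignorance is essentially free when $d\ge\sqrt N$. Second, we give a method, *collective probing*, that attains the rate on every network considered in [1]. It loses only a further logarithmic factor when $s$ is unknown. Third, we show that it is not enough to adapt the spacings to the data: the directions must be adapted too.

We next compare with earlier work. For a single cost with Lipschitz gradient, the minimax rate is $d/\sqrt T$ [5], [6], [8]. Sharp results under higher smoothness appear in [9], [10], and distributed methods under a common smoothness order in [1], [2], [7]. One rough node suffices to remove the sum from the higher smoothness classes. The bound then available from these works is $d/\sqrt{NT}$, obtained by applying [8] to the averaged oracle. We improve it by a factor of up to $(N/s)^{3/2}$. Reference [11] calibrates the spacing of a single oracle from pilot data, and [12] studies unknown exceptional components of a finite sum with exact gradients.

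The closest work is in statistics. Collier, Comminges and Tsybakov [13] estimate the sum of the entries of a sparse vector and find a transition at $s=\sqrt N$. Collier and Dalalyan [14] estimate the sum of $N$ noisy vectors in $\mathbb R^d$, of which $s$ have nonzero mean. Up to logarithms, they attain the risk $sd+\min\{s^2,Nd\}$. Their observations are passive, whereas ours can be steered, and the corresponding quantity here is $sd+\min\{s^2,s\sqrt N,Nd\}$. The middle term is the new phenomenon. It differs from the gain in distilled sensing [15], which moves measurements toward promising components, because our nodes cannot transfer their budgets. Our screening step resembles filtering in robust statistics [16].

**Paper organization.** Section 2 gives the model and the method. Section 3 states and proves the main theorem. Section 4 works out three examples, and Section 5 concludes.

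**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $I(\cdot\,;\cdot)$ for mutual information, $\kappa=L/\mu$, and $\ell=\log_2(2N)$. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $O(\cdot)$ and $o(\cdot)$ refer to a growing query budget with all other parameters fixed. They are uniform over the admissible costs, noise laws and base points.

## 2. Model, Algorithm, and Preliminaries

The nodes seek the minimizer $x^*$ of $f=\sum_{i=1}^Nf_i$ over $\mathbb R^d$. Fix $0<\mu<L$, $G>0$, $\sigma>0$, $H\ge0$ and an integer $1\le s\le N$.

**Assumption A1.** Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\|\nabla f_i(0)\|\le G$.

**Assumption A2.** There is a set $S$ of at most $s$ nodes such that $\nabla^2f_i$ is $H$-Lipschitz for every $i\notin S$.

**Assumption A3.** The undirected communication graphs are i.i.d. across time slots, and their mean Laplacian has a positive second smallest eigenvalue.

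**Assumption A4.** In each slot, node $i$ queries a point $x$ and receives $f_i(x)$ plus noise. The noises are i.i.d., have mean zero and variance at most $\sigma^2$, and are independent of the graphs and of the protocol's randomization.

Apart from the bound $G$, which gives $\|x^*\|\le R:=G/\mu$, Assumptions A1 and A3 are those of [1]. Assumption A4 is the i.i.d. case of its noise model.

A *protocol* is any randomized rule for choosing queries, messages to current neighbors, and outputs $\hat x_i$ after $T$ slots. It may use all the parameters above, but not $S$. Its *risk* is the supremum of $\max_i\mathbb E\|\hat x_i-x^*\|^2$ over admissible costs and noise laws. Let $\mathcal R_T$ be the infimum of the risk over protocols.

Call a protocol *isotropic* if its nodes observe only noisy central differences $f_i(x+a\zeta)-f_i(x-a\zeta)$, in blocks of a fixed length $m\le d$ chosen as follows. Before a block, the node selects its center $x$ and spacing $a$ from any available information. It then draws unit directions, independently of the past, with $\mathbb E\sum_{j=1}^m\zeta_j\zeta_j^\top=(m/d)I$. The differences may be processed arbitrarily. This class contains the method of [1], simultaneous perturbation with random signs [4], and the coordinate and Euclidean sphere methods of [7], [8].

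### 2.1 Collective probing

We first allow instantaneous exchanges among all nodes, and implement them on the random network at the end. Put
$$D_+=\min\big\{Nd/s,\ d+\ell^4\min\{s,\sqrt N\}\big\}.$$
The basic routine estimates $\nabla f(x)$ from at most $n$ central differences per node. Its parameters are
$$r=\Big(\frac{\sigma^2dD_+}{(L-\mu)^2sn}\Big)^{1/4},\qquad \eta=(L-\mu)r,\qquad \nu=\sigma/r,\qquad \Delta=s\eta .$$
They satisfy
$$\Delta^2=\frac{sdD_+\nu^2}{n}=(L-\mu)\sigma\sqrt{\frac{s^3dD_+}{n}}. \tag{1}$$

**Step 1 (long differences).** Node $i$ computes the coordinate Kiefer-Wolfowitz estimate $q_i$ of $\nabla f_i(x)$ with spacing $n^{-1/6}$, averaging $\lfloor n/(4d)\rfloor$ differences per coordinate.

For a unit vector $v$, define
$$h_i(v)=\frac{f_i(x+rv)-f_i(x-rv)}{2r}-q_i^\top v .$$
One difference, called a *probe*, returns $h_i(v)$ plus symmetric noise of variance at most $\nu^2$. Let
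$$K=1600s,\qquad B=\lceil8\log(200NK)\rceil,\qquad m_0=\Big\lfloor\frac{n}{300K\ell}\Big\rfloor,\qquad \tau_m=3\nu\sqrt{B/m}.$$
We use probes in two ways.

- A *sweep* of length $m$ probes $m$ independent uniform unit directions $\zeta$ and averages the vectors $d\cdot(\text{probe value})\cdot\zeta$.
- A *test* of length $m$ probes one direction, in $B$ groups of $\lfloor m/B\rfloor$ probes. It *flags* the node if the median of the group means exceeds $2\tau_m$ in absolute value.

The spherical estimator and the median of means both go back to [17].

**Step 2 (screening).** If $D_+=Nd/s$, let $A$ be the set of all nodes and go to Step 3. Otherwise start with no flags and run $K$ rounds. In each round, draw a common $j\in\{0,\dots,\lfloor\log_2s\rfloor\}$ with probability $2^{-j-1}$, skipping the round with the remaining probability. With $m=2^jm_0$:

1. Every unflagged node makes a sweep of length $m$, and the network forms the sum $V$ of these sweeps.
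2. Every unflagged node makes two tests of length $m$. One is along $V/\|V\|$, if $V\neq0$. The other is along $W/\|W\|$, for a fresh standard Gaussian vector $W$.

Flags are permanent. If the rounds would use more than $n/2$ differences per node, stop and return $0$. Otherwise choose one round uniformly at random, and let $A$ be the set of nodes flagged before it.

**Step 3 (correction).** Every node in $A$ makes a fresh sweep of length $\lfloor n/4\rfloor$. Return the sum of these sweeps and $\sum_{i=1}^Nq_i$.

### 2.2 Aggregation and descent

We combine runs of the routine by intersecting confidence sets, as in [18], [19]. Let $s_0\le s$ be a guess for $s$, and let $J=\lceil\log n\rceil$. For $j=1,\dots,J$, make $16j$ independent runs with budget $\lfloor n/(32j^3)\rfloor$, tuned for $s_j=\min\{2^{j-1}s_0,N\}$ rough nodes. Together they use at most $n$ differences per node.

Let $\Delta_j$ be the value of $\Delta$ in these runs, and let $C_1$ be the constant of Lemma 3.4. Define $\mathcal K_j$ as the set of points within $C_1\Delta_j$ of more than half of the $16j$ outputs. Let $\mathcal K_{J+1}$ be the ball of radius $N(G+LR)$ about $0$. The estimate $\hat g_n(x)$ is a point of $\mathcal K_j\cap\dots\cap\mathcal K_{J+1}$, for the least $j$ that makes this set nonempty.

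Finally, let $\omega=1-1/\kappa$ and $\bar k=\lceil\log T/(2\log(1/\omega))\rceil$. Starting from $x(0)=0$, iterate
$$x(k)=\Pi\Big(x(k-1)-\frac{\hat g_{n_k}(x(k-1))}{NL}\Big),\qquad n_k=\Big\lfloor\frac{T\omega^{\bar k-k}}{4\kappa}\Big\rfloor,\quad k=1,\dots,\bar k, \tag{2}$$
where $\Pi$ projects onto the ball of radius $R$ about $0$. Each exchange is carried out by flooding for $\lceil\log^2T\rceil$ slots. The nodes output $x(\bar k)$, except that a node that has missed a message outputs $0$.

## 3. Performance Analysis

### 3.1 Main result and auxiliary lemmas

Define
$$\rho_T(D)=\frac{(L-\mu)\sigma}{\mu^2N^2}\sqrt{\frac{s^3dD}{T}},\qquad D_*=d+\min\Big\{s,\sqrt N,\frac{Nd}{s}\Big\},\qquad D_{\rm iso}=d+\min\Big\{s,\frac{Nd}{s}\Big\}.$$

**Theorem 3.1.** *Let Assumptions A1–A4 hold. There is a $T_0$, depending on the model parameters and the law of the network, such that the following hold for $T\ge T_0$.*

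*1) The minimax risk satisfies*
$$c\,\kappa^{-1}\rho_T(D_*)\ \le\ \mathcal R_T\ \le\ C\sqrt\kappa\,\rho_T(D_+)\ \le\ C\sqrt\kappa\,\ell^2\rho_T(D_*).$$
*The upper bound is attained by (2) with $s_0=s$.*

*2) If $S$ is revealed to the protocol, the minimax risk lies between $c\kappa^{-1}\rho_T(d)$ and $C\sqrt\kappa\,\rho_T(d)$.*

*3) Every isotropic protocol has risk at least $c\kappa^{-1}\rho_T(D_{\rm iso})$.*

*4) With $s_0=1$, method (2) does not use $s$ and has risk at most $C\sqrt\kappa\,\log^{3/2}(2s)\,\rho_T(D_+)$.*

*The lower bounds hold even if the regular costs are quadratic, the noise is Gaussian, and a fusion center sees all observations.*

For $d\le\sqrt N$, the four regimes are as follows, omitting logarithms and factors depending on $\mu,L,\sigma$.

| Rough nodes | $N^2\sqrt T\,\mathcal R_T$ | Price of not knowing $S$ |
|---|---|---|
| $s\le d$ | $d\,s^{3/2}$ | $1$ |
| $d\le s\le\sqrt N$ | $\sqrt d\,s^2$ | $\sqrt{s/d}$ |
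| $\sqrt N\le s\le d\sqrt N$ | $\sqrt d\,N^{1/4}s^{3/2}$ | $N^{1/4}/\sqrt d$ |
| $s\ge d\sqrt N$ | $d\sqrt N\,s$ | $\sqrt{N/s}$ |

For $d\ge\sqrt N$, the first row applies to every $s$. There is no logarithmic gap when $s\ge d\sqrt N$ or $d\ge\ell^4\min\{s,\sqrt N\}$. As in [1], the law of the network does not affect the rate. Here it enters only through $T_0$.

**Proof strategy and auxiliary lemmas.** The term $\sqrt N$ has a simple interpretation. Suppose that the rough nodes share a hidden gradient, and that each has signal-to-noise ratio $\lambda\ll1$ along a random direction. Summing their sweeps gives a direction along which this ratio is larger by a factor $s^2\lambda/N$. The rough nodes therefore become visible when $s^2\lambda^2/N$ exceeds one, that is, when $s\lambda>\sqrt N$.

Subsection 3.2 shows that screening achieves this threshold for arbitrary rough costs. Subsection 3.3 shows that no adaptive design can improve on it. Subsection 3.4 combines the two.

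### 3.2 Gradient error bounds

Fix $x$ with $\|x\|\le R$, and condition on Step 1. Put $\theta_i=\nabla f_i(x)-q_i$, and let $\bar\theta_i$ be the mean of a sweep at node $i$. Extend $h_i$ to $\mathbb R^d$ by $h_i(w)=\|w\|h_i(w/\|w\|)$ and $h_i(0)=0$.

**Lemma 3.2.** *We have $h_i(w)=\theta_i^\top w+P_i(w)$, where $P_i$ is odd and $\eta$-Lipschitz. Also, $\|\bar\theta_i-\theta_i\|\le\eta$. For $i\notin S$, both bounds hold with $Hr^2$ in place of $\eta$.*

*Proof.* For $\|v\|\le1$, let $\phi(v)=\frac{f_i(x+rv)-f_i(x-rv)}{2r}-\nabla f_i(x)^\top v$. This function is odd, and
$$\nabla\phi(v)=\frac r2\int_0^1\big[\nabla^2f_i(x+trv)-\nabla^2f_i(x-trv)\big]v\,dt .$$
Hence $\|\nabla\phi\|$ and $|\phi|$ are at most $\eta/2$, and at most $Hr^2/2$ for $i\notin S$. For $w\ne0$ and $v=w/\|w\|$, we have $P_i(w)=\|w\|\phi(v)$ and
$$\nabla P_i(w)=\phi(v)v+(I-vv^\top)\nabla\phi(v).$$
This gives the Lipschitz bounds. For a standard Gaussian vector $W$, homogeneity and integration by parts give
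$$\bar\theta_i=\mathbb E[h_i(W)W]=\theta_i+\mathbb E\nabla P_i(W).\qquad\square$$

The bias of $q_i$ is $O(n^{-1/6})$ at every node and $O(n^{-1/3})$ at regular nodes. Its variance is $O(n^{-2/3})$. Thus, with probability $1-o(1)$,
$$\|\theta_i\|\le1\ \text{ for all } i,\qquad \|\theta_i\|\le n^{-0.3}\ \text{ for } i\notin S. \tag{3}$$
We assume (3), take $n$ large, and for now ignore the cap of $n/2$ differences in Step 2. Every length $m$ in use is of order $n$, so $\Delta$, $\eta$ and $\tau_m$ are of exact order $n^{-1/4}$.

Conditionally on the past, the sum of sweeps of length $m$ over a set $U$ equals
$$\sum_{i\in U\cap S}\bar\theta_i+Z+e,\qquad Z\overset{\rm law}{=}-Z,\quad \mathbb E\|Z\|^2\le\frac{|U|d^2\nu^2}{m},\quad \mathbb E\|e\|^2=o(\Delta^2). \tag{4}$$
Here $Z$ collects the oracle noise. The vector $e$ collects the means at regular nodes, which are $O(n^{-0.3})$, and the error from sampling the directions, whose mean square is $O(1/n)$.

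Call a test along $v$ *accurate* if its median is within $\tau_m$ of $h_i(v)$. Each group mean misses this tolerance with probability at most $1/4$. By Hoeffding's inequality, a test is inaccurate with probability at most $e^{-B/8}\le1/(200NK)$. An accurate test flags the node whenever $|h_i(v)|>3\tau_m$. It never flags a regular node, since there $|h_i(v)|=o(\tau_m)$.

**Lemma 3.3.** *There is an absolute constant $C_0$ with the following property. Let $U$ be the set of unflagged nodes at the start of a round, and let $b=\sum_{i\in U\cap S}\bar\theta_i$. If $\|b\|\ge C_0\Delta$, then the conditional expected number of nodes of $S$ flagged in the round is at least $1/16$.*

*Proof.* For $i\in U\cap S$, put $\gamma_i=\theta_i^\top b/\|b\|-\eta$. If $C_0\ge4$, Lemma 3.2 gives
$$\sum_i\gamma_i\ge\|b\|-2\Delta\ge\|b\|/2.$$
Sort the $\gamma_i$ in decreasing order and group the ranks into dyadic blocks. There are at most $\ell$ blocks. Hence, for some $j\le\log_2s$, at least $2^j$ nodes satisfy
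$$\gamma_i\ge\gamma:=\frac{\|b\|}{2^{j+1}\ell}.$$
Condition on the round drawing this $j$, and fix such a node $i$. We show that, with probability at least $1/4$, one of its two test directions has $|h_i|>3\tau_m$. The node is then flagged with probability at least $1/8$, and the lemma follows from $2^{-j-1}\cdot2^j/8=1/16$.

By (1), the definition of $m_0$, and $B\le C\ell$,
$$\frac{\nu^2}{m}\le\frac{C\ell\Delta^2}{2^jdD_+},\qquad\text{and hence}\qquad \frac{\gamma^2}{\tau_m^2}\ge c\,C_0^2\,\frac{dD_+}{2^j\ell^4}. \tag{5}$$

*Case 1: $\|\theta_i\|-\eta>12\sqrt d\,\tau_m$.* Along every line parallel to $\theta_i$, the function $h_i$ increases with slope at least $\|\theta_i\|-\eta$. On such a line, the set where $|h_i|<(\|\theta_i\|-\eta)/2$ has length at most one. So $W$ lies in that set with probability less than $1/2$. Also, $\mathbb P(\|W\|>2\sqrt d)\le1/4$. With probability at least $1/4$, therefore,
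$$|h_i(W/\|W\|)|\ge\frac{\|\theta_i\|-\eta}{4\sqrt d}>3\tau_m .$$

If $s\le\sqrt N$, then $D_+\ge\ell^4s$, since screening is being run. For large $C_0$, (5) gives $\|\theta_i\|-\eta\ge\gamma>12\sqrt d\,\tau_m$, so Case 1 always applies.

*Case 2: $s>\sqrt N$ and $\|\theta_i\|-\eta\le12\sqrt d\,\tau_m$.* Now $\ell^4\sqrt N\le D_+<Nd/s$. It follows that $s<d\sqrt N$ and $dD_+\ge\ell^4s$. Write $V=b+Z+e$ as in (4). Because $P_i$ is odd and $\eta$-Lipschitz,
$$h_i(b+Z)+h_i(b-Z)=2\theta_i^\top b+P_i(Z+b)-P_i(Z-b)\ge2\gamma\|b\| .$$
By the symmetry of $Z$, we have $h_i(b+Z)\ge\gamma\|b\|$ with probability at least $1/2$.

Put $z^2=Nd^2\nu^2/m$, so that $\mathbb P(\|Z\|>3z)\le1/9$. In this case $h_i$ is $O(\Delta)$-Lipschitz, while $\gamma\|b\|\ge\Delta^2/(2s\ell)$. Thus, with probability $1-o(1)$, we have $\|e\|\le\|b\|$ and adding $e$ changes $h_i$ by at most $\gamma\|b\|/2$. With probability at least $1/4$, all these events occur, and
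$$h_i(V/\|V\|)\ge\frac{\gamma\|b\|/2}{2\|b\|+3z}\ge\frac{\gamma}{10}\min\Big\{1,\frac{\|b\|}{z}\Big\}.$$
By (5), $\gamma^2/\tau_m^2\ge cC_0^2$ and
$$\frac{\gamma^2}{\tau_m^2}\cdot\frac{\|b\|^2}{z^2}\ge c\,C_0^4\,\frac{dD_+}{2^j\ell^4}\cdot\frac{2^jD_+}{\ell Nd}=c\,C_0^4\,\frac{D_+^2}{\ell^5N}\ge c\,C_0^4 .$$
Hence $h_i(V/\|V\|)>3\tau_m$ when $C_0$ is large enough. $\square$

**Lemma 3.4.** *For large $n$, the output of the basic routine is within $C_1\Delta$ of $\nabla f(x)$ with probability at least $3/4$, where $C_1$ is an absolute constant. Moreover, if $j_0$ is the least $j$ with $s_j\ge s$, then*
$$\mathbb E\|\hat g_n(x)-\nabla f(x)\|^2\le Cj_0^{3/2}\Delta^2 .$$

*Proof.* Suppose that screening is run. Each of the following events has probability at least $0.99$.

- *The selected round starts with $\|b\|<C_0\Delta$.* At most $s$ nodes of $S$ can ever be flagged. By Lemma 3.3, the expected number of rounds starting with $\|b\|\ge C_0\Delta$ is at most $16s=K/100$.
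- *We have $A\subseteq S$.* There are at most $2NK$ tests, and it suffices that all are accurate.
- *The cap is respected.* The expected number of differences per node is at most $\frac32K\ell m_0\le n/200$.

If screening is skipped, put $b=0$. Applying (4) to Step 3 shows that the error of the routine is
$$\sum_{i\in S}(\bar\theta_i-\theta_i)-b+Z+e-\sum_{i\notin S}\theta_i .$$
We have $|A|d\le sD_+$, both when $A\subseteq S$ and when screening is skipped. By (1), $\mathbb E\|Z\|^2\le5\Delta^2$. The first sum has norm at most $\Delta$, and the last is $o(\Delta)$. Markov's inequality and (3) now prove the first claim.

Write $g=\nabla f(x)$, so that $g\in\mathcal K_{J+1}$. For $j\le J$, the set $\mathcal K_j$ has diameter at most $2C_1\Delta_j$. For $j_0\le j\le J$, Hoeffding's inequality gives $\mathbb P(g\notin\mathcal K_j)\le e^{-2j}$.

Let $j^*$ be the least $j\ge j_0$ with $g\in\mathcal K_j\cap\dots\cap\mathcal K_{J+1}$. Both $g$ and $\hat g_n(x)$ belong to $\mathcal K_{j^*}$, and $\mathbb P(j^*=j)\le e^{-2(j-1)}$ for $j>j_0$. Replacing $s$ by $s'\ge s$ multiplies $\sqrt{s^3D_+}$ by at most $(s'/s)^2$. Thus $\Delta_j^2\le Cj^{3/2}4^{j-j_0}\Delta^2$ for $j\ge j_0$, and
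$$\mathbb E\|\hat g_n(x)-g\|^2\le C\Delta^2\Big(j_0^{3/2}+\sum_{j\ge1}j^{3/2}(4/e^2)^j\Big)+O(n^{-2}).\qquad\square$$

### 3.3 Information bounds

The lower bounds rest on the following sensing model. Let $u\sim\mathcal N(0,I_d)$, and let $z\in\{0,1\}^N$ be independent of $u$. Along a fixed finite sequence of nodes $i_t$, one observes
$$y_t=z_{i_t}u^\top a_t+\xi_t,\qquad \sum_{t:\,i_t=i}\|a_t\|^2\le\lambda\ \text{ for every } i. \tag{6}$$
The $\xi_t$ are independent standard Gaussians. Each $a_t$ is a function of earlier observations and of an independent random seed. Let $Y$ consist of the seed and all observations. Unless stated otherwise, the $z_i$ are i.i.d. Bernoulli with mean $p=s/(2N)$.

We use two standard inequalities. The Gaussian logarithmic Sobolev inequality [20] states that $\mathbb E[\varrho(u)\log\varrho(u)]\le\frac12\mathbb E[\|\nabla\varrho(u)\|^2/\varrho(u)]$ for positive $C^1$ functions with $\mathbb E\varrho(u)=1$. Applying it to the posterior density relative to the prior, as in [21], gives
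$$I(u;Y)\le\tfrac12\,\mathbb E\|\nabla_u\log \mathsf p(Y\mid u)\|^2. \tag{7}$$
Next, let $\mathbb Q$ be the product of the laws of $u$ and $Y$. For any event $E$, data processing gives the Fano inequality
$$\mathbb P(E)\le\frac{I(u;Y)+\log2}{\log(1/\mathbb Q(E))}. \tag{8}$$

**Lemma 3.5.** *In (6), replace $u^\top a_t$ by a function $g_t$ of $u$, the seed and the earlier observations that is $C^1$ in $u$. Suppose that random variables $\Lambda_i$ satisfy*
$$\sum_{t:\,i_t=i}g_t^2\le\Lambda_i,\qquad \sum_{t:\,i_t=i}\|\nabla_ug_t\|^2\le C\lambda(1+\Lambda_i),\qquad \frac1N\sum_i\mathbb E\,e^{36\Lambda_i}\le2 .$$
*Then $I(u;Y)\le Cs^2\lambda/N$.*

*Proof.* Sums attached to node $i$ run over $\{t:i_t=i\}$. Relative to pure noise, the likelihood given $u$ is $\prod_i(1-p+pl_i)$, where $l_i=\exp\sum(g_ty_t-g_t^2/2)$. Its logarithmic gradient is $\sum_i\pi_iX_i$, with
$$\pi_i=\frac{pl_i}{1-p+pl_i}\le2pl_i,\qquad X_i=\sum(y_t-g_t)\nabla g_t .$$

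Given $(u,Y)$, the $z_i$ are independent with means $\pi_i$. When $z_i=1$, $X_i$ equals $M_i=\sum\xi_t\nabla g_t$. Hence, for $i\ne k$,
$$\mathbb E[\pi_i\pi_kX_i^\top X_k]=\mathbb E[z_iz_kM_i^\top M_k]=0,$$
because, given $(u,z)$, the two sums consist of martingale differences at disjoint times.

Put $\beta_i=\sum g_t\xi_t$. Then $l_i\le e^{\beta_i+\Lambda_i/2}$, and the exponential martingale gives $\mathbb Ee^{8\beta_i-32\Lambda_i}\le1$. Write $\bar{\mathbb E}$ for expectation followed by averaging over $i$. By Cauchy-Schwarz,
$$\bar{\mathbb E}\,l_i^4\le\big(\bar{\mathbb E}e^{8\beta_i-32\Lambda_i}\big)^{1/2}\big(\bar{\mathbb E}e^{36\Lambda_i}\big)^{1/2}\le\sqrt2 .$$

Let $Q_i=\sum\|\nabla g_t\|^2$. We have $\|X_i\|\le\|M_i\|+\sqrt{\Lambda_iQ_i}$. The Burkholder-Davis-Gundy inequality in Hilbert space gives $\mathbb E\|M_i\|^4\le C\,\mathbb EQ_i^2$. Therefore
$$\bar{\mathbb E}\|X_i\|^4\le C\lambda^2\,\bar{\mathbb E}(1+\Lambda_i)^4\le C\lambda^2.$$
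By (7) and Cauchy-Schwarz again,
$$I(u;Y)\le2Np^2\,\bar{\mathbb E}\big[l_i^2\|X_i\|^2\big]\le CNp^2\lambda.\qquad\square$$

An adaptive design may align itself with $u$ and so violate the exponential moment condition. In part (b) of the next lemma, we therefore switch off the signal smoothly when this happens, and then show that it is unlikely to happen.

**Lemma 3.6.** *Let $\delta=e^{-9}$. There is an absolute constant $c_0>0$ such that every estimator in model (6) satisfies $\mathbb P(\|\hat u-u\|\le\delta\sqrt d)\le1/2$ in each of the following cases.*

*(a) The vector $z$ is the indicator of a fixed set of $s$ nodes, and $\lambda\le c_0d/s$.*

*(b) $\lambda\le c_0\min\{1,\sqrt N/s,Nd/s^2\}$.*

*(c) $\lambda\le c_0\min\{1,Nd/s^2\}$, and $\Lambda_i=\sum_{t:\,i_t=i}(u^\top a_t)^2$ satisfies $\mathbb Ee^{36\Lambda_i}\le2$ for every $i$.*

*Proof.* Let $E=\{\|\hat u-u\|\le\delta\sqrt d\}$. Bounding the Gaussian density by its maximum gives $\mathbb Q(E)\le(\delta\sqrt e)^d\le e^{-8d}$. By (8), $I(u;Y)\le d$ implies $\mathbb P(E)\le1/4$.

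In case (a), the score is $\sum_tz_{i_t}\xi_ta_t$, so (7) gives $I(u;Y)\le s\lambda/2\le d$. In case (c), Lemma 3.5 gives $I(u;Y)\le d$.

For case (b), define
$$\Lambda_{i,t}(u)=\sum_{t'\le t,\ i_{t'}=i}(u^\top a_{t'})^2,\qquad |u|_t=\inf\Big\{a>0:\ \frac1N\sum_ie^{\Lambda_{i,t}(u)/a^2}\le2\Big\}.$$
For fixed $Y$, this is an Orlicz norm of the vector $(\sqrt{\Lambda_{i,t}(u)})_i$. It is thus a seminorm in $u$, and it is nondecreasing in $t$. Since $\Lambda_{i,t}(u)\le\lambda\|u\|^2$, it is $2\sqrt\lambda$-Lipschitz. By the implicit function theorem, it is $C^1$ wherever it is positive.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/12]$ and $0$ on $[1/6,\infty)$. Consider the auxiliary experiment $\mathbb P'$ with the same design rule and with
$$g_t=\chi(|u|_t)\,u^\top a_t .$$
Let $t^*$ be the last $t\ge0$ with $|u|_t\le1/6$, and put $\Lambda_i=\Lambda_{i,t^*}(u)$. Then $\frac1N\sum_ie^{36\Lambda_i}\le2$ surely. Both $g_t$ and $\nabla g_t$ vanish after $t^*$, and at all times
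$$\|\nabla g_t\|\le\|a_t\|+C\sqrt\lambda\,|u^\top a_t| .$$
By Lemma 3.5, the mutual information in this experiment satisfies $I'\le Cs^2\lambda/N\le d$. In particular, $\mathbb P'(E)\le1/4$.

Let $F$ be the event that $|u|_t>1/12$ at the final time $t$. On $F$,
$$\Psi:=\frac1N\sum_ie^{144\Lambda_{i,t}(u)}>2 .$$
Under the product law $\mathbb Q'$, condition on $Y$. Each $\Lambda_{i,t}$ is then a nonnegative Gaussian quadratic form with trace at most $\lambda$, so
$$\mathbb E_{\mathbb Q'}e^{a\Lambda_{i,t}}\le(1-2a\lambda)^{-1/2}\qquad\text{for } 0\le a<1/(2\lambda).$$
With $k=1/(576\lambda)\ge1$, Jensen's inequality gives $\mathbb E_{\mathbb Q'}\Psi^k\le\sqrt2$. Hence $\mathbb Q'(F)\le2^{1/2-k}$, and (8) yields
$$\mathbb P'(F)\le C\lambda(I'+1)\le C\Big(\frac{s^2\lambda^2}{N}+\lambda\Big)\le\frac14 .$$

Outside $F$, the joint densities of $(u,Y)$ in the two experiments coincide. Therefore $\mathbb P(F)=\mathbb P'(F)$ and $\mathbb P(E)\le\mathbb P'(E)+\mathbb P'(F)\le1/2$. $\square$

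### 3.4 Proof of Theorem 3.1

*Upper bounds.* The queries in (2) take at most $2\sum_kn_k\le T/2$ slots. There are $O(\log^3T)$ exchanges, which take $o(T)$ slots.

By A3, there is a $p_0>0$ such that, in each slot, any given cut is crossed by an edge with probability at least $p_0$. A message thus reaches all nodes unless fewer than $N$ of $\lceil\log^2T\rceil$ such trials succeed. This has probability $O(T^{-2})$. All outputs have norm at most $R$, so failed exchanges add $o(T^{-1/2})$ to the risk.

With exact exchanges, we may apply Lemma 3.4 at every stage, since $n_k\ge\lfloor\sqrt T/(4\kappa)\rfloor$. The map $x\mapsto x-\nabla f(x)/(NL)$ is an $\omega$-contraction. Write $\Delta(n)$ for the quantity in (1). Minkowski's inequality gives
$$\big(\mathbb E\|x(\bar k)-x^*\|^2\big)^{1/2}\le\omega^{\bar k}R+\frac{Cj_0^{3/4}}{NL}\sum_k\omega^{\bar k-k}\Delta(n_k)\le\frac R{\sqrt T}+\frac{Cj_0^{3/4}\kappa^{1/4}\Delta(T)}{NL(1-\omega^{3/4})}.$$
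Now $1-\omega^{3/4}\ge3/(4\kappa)$ and $\Delta(T)^2=N^2\mu^2\rho_T(D_+)$. For large $T$, the risk is therefore at most $Cj_0^{3/2}\sqrt\kappa\,\rho_T(D_+)$.

We have $j_0=1$ when $s_0=s$, and $j_0\le2+\log_2s$ when $s_0=1$. Also, $D_+\le\ell^4D_*$. This proves part 4 and the upper bounds in part 1. For part 2, replace $D_+$ by $d$, take $s_j=s$, and set $A=S$ without screening. Then $b=0$, and the same proof applies.

*Lower bounds.* Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. For $w>0$, let $\Phi(x)=\psi(\|x\|^2/w^2)\,x$. Direct differentiation gives
$$\|\nabla^2(u^\top\Phi)\|\le C_\psi\|u\|/w,$$
with an absolute constant $C_\psi\ge1$. Put $\varepsilon=\frac12\min\{L-\mu,\mu\}$ and $\bar\mu=\mu+\varepsilon$. Define $\alpha,w>0$ and the costs by
$$\frac\alpha w=\frac{\varepsilon}{4C_\psi\sqrt d},\qquad \alpha w=\sigma\sqrt{\frac\lambda T},\qquad f_i(x)=\frac{\bar\mu}2\|x\|^2+\alpha z_iu^\top\Phi(x). \tag{9}$$
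Take $\mathcal N(0,\sigma^2)$ noise. After subtracting the known quadratic and dividing by $\sigma$, any protocol becomes an instance of (6) with $a_t=\alpha\Phi(x_t)/\sigma$. The graphs are included in the seed.

Let $|z|=\sum_iz_i$ and $\bar s=\mathbb E|z|\in\{s,s/2\}$. Let $\mathcal G$ be the event that
$$\|u\|\le4\sqrt d\qquad\text{and}\qquad\big||z|-\bar s\big|\le\delta\bar s/8.$$
By Chebyshev's inequality, $\mathbb P(\mathcal G)\ge7/8$ in case (a). The same holds in cases (b) and (c) if $s\ge s_*:=2048/\delta^2$.

On $\mathcal G$, all Hessians are within $\varepsilon$ of $\bar\mu I$, and at most $s$ costs are not quadratic. For large $T$, we also have $\|\nabla f_i(0)\|\le G$. So A1 and A2 hold. The point $-\alpha|z|u/(N\bar\mu)$ has norm at most $w/3$, where $\Phi$ is the identity, and hence equals $x^*$.

Apply Lemma 3.6 to $\hat u=-N\bar\mu\hat x_1/(\alpha\bar s)$. With probability at least $3/8$, the event $\mathcal G$ occurs and
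$$\|\hat x_1-x^*\|\ge\frac{\alpha\bar s}{N\bar\mu}\Big(\|\hat u-u\|-\frac{\delta\sqrt d}2\Big)\ge\frac{\delta\alpha\bar s\sqrt d}{2N\bar\mu}.$$
Since $\alpha^2=\frac{\varepsilon\sigma}{4C_\psi}\sqrt{\lambda/(dT)}$ and $\varepsilon\ge(L-\mu)/(2\kappa)$, the risk is at least
$$c\,\kappa^{-1}\rho_T(s\lambda). \tag{10}$$

Case (a) gives the lower bound in part 2, which also applies when $S$ is unknown. If $s<s_*$, this suffices for parts 1 and 3, because then $D_*\le D_{\rm iso}\le(1+s_*)d$. If $s\ge s_*$, the larger of the bounds from cases (a) and (b) proves part 1.

For part 3, it remains to verify the condition in case (c). A normalized central difference has the form (6) with
$$a_t=\frac{\alpha\,\Gamma}{\sqrt2\,\sigma},\qquad \Gamma=\Phi(x+a\zeta)-\Phi(x-a\zeta).$$
Each node has at most $T/2$ such observations, and $\|a_t\|^2\le2\lambda/T$. We claim that, for every $x$, $a$ and $u$, and every random unit vector $\zeta$ with $\mathbb E\zeta\zeta^\top=I/d$,
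$$\mathbb E(u^\top\Gamma)^2\le Cw^2\|u\|^2/d. \tag{11}$$

By scaling, take $w=1$. Then $\Gamma=0$ unless one of $x\pm a\zeta$ lies in the unit ball. If $\|x\|\le2$, we may thus assume $|a|\le3$. With $\psi_\pm=\psi(\|x\pm a\zeta\|^2)$,
$$\Gamma=a(\psi_++\psi_-)\zeta+(\psi_+-\psi_-)x,\qquad |\psi_+-\psi_-|\le C|x^\top\zeta|,$$
and (11) follows. If $\|x\|>2$, then $\Gamma\ne0$ forces $(x^\top\zeta)^2\ge\frac34\|x\|^2$. This has probability at most $4/(3d)$, and $\|\Gamma\|\le2$, so (11) follows again.

Now let $X$ be the contribution of one block to $\Lambda_i$. Applying (11) to a uniformly chosen direction of the block gives
$$X\le\frac{2m\lambda\|u\|^2}T,\qquad \mathbb E[X\mid u,z,\text{past}]\le\frac{Cm\lambda\|u\|^2}{dT}.$$
If $\|u\|^2\le T/(72d\lambda)$, then $e^{36X}\le1+72X$. Iterating over the blocks yields $\mathbb E[e^{36\Lambda_i}\mid u]\le e^{C\lambda\|u\|^2/d}$. For the remaining $u$, use $\Lambda_i\le\lambda\|u\|^2$. When $c_0$ is small, their contribution tends to zero as $T\to\infty$. Hence
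$$\mathbb Ee^{36\Lambda_i}\le(1-2C\lambda)^{-1/2}+o(1)\le2 .$$
Cases (a) and (c), together with (10), prove part 3. $\square$

## 4. Examples

**A polynomial separation.** Fix $\mu,L,\sigma$, and take $d=N^{1/2}$ and $s=N^{3/4}$. The bound $d/\sqrt{NT}$, which ignores A2, is of order $T^{-1/2}$. Every isotropic protocol has risk at least of order $N^{-1/4}T^{-1/2}$. Collective probing attains $N^{-3/8}T^{-1/2}\log^2N$. Even a protocol that is told the rough nodes cannot go below order $N^{-3/8}T^{-1/2}$.

**One rough node.** Some logarithmic factor in Theorem 3.1 is necessary. Take $s=d=1$, $N\ge2$ and $\lambda=\log N$ in (9). Compare the instance $z=0$ with the mixture in which $u=1$ and one uniformly chosen node is rough. The likelihood ratio is $\frac1N\sum_il_i$. Under $z=0$, we have $\mathbb El_il_k=1$ for $i\ne k$, and $\mathbb El_i^2\le e^\lambda=N$. The $\chi^2$ divergence is thus at most one, and the total variation distance is at most $1/2$. The minimizers differ by $\alpha/(N\bar\mu)$, so $\mathcal R_T\ge c\kappa^{-1}\rho_T(\log N)$, although $D_*=2$.

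**Passive observations.** In (6), let each node measure once along each coordinate, with $\|a_t\|^2=\lambda/d$. This is the model of [14], with means $z_i\sqrt{\lambda/d}\,u$ and $\Lambda_i=\lambda\|u\|^2/d$. For $s\ge s_*$, Lemma 3.6(c) and the argument leading to (10) show that estimating the sum of the means has risk at least $c\min\{s^2,Nd\}$. Together with their lower bound $csd$, this matches the upper bound of [14] up to logarithms, including the range $s\ge\sqrt N$ that is left open there.

## 5. Conclusion

We have determined, up to a factor $\log^2N$, the minimax error of distributed zeroth order optimization when $s$ unidentified nodes are responsible for the finite difference bias. The optimal method uses the network to choose the direction in which each node should examine its own cost, and isotropic methods cannot reproduce the resulting gain. The analysis assumes a large query budget and is not sharp in the condition number. The exact logarithmic factor, the size of $T_0$, and the extension to the state-dependent noise of [1] remain open.
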